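\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\UCB}{\mathrm{UCB}}

\title{A Simpler Proof of the Flynn--Reeb Confidence Bounds\\ for Sequential Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence bounds tell a sequential learner how far its predictions can be from the truth. Flynn and Reeb found confidence bounds for kernel regression that improve on those of Abbasi-Yadkori and of Chowdhury and Gopalan, and they bounded the regret of the resulting KernelUCB algorithms. We give a simpler proof of these results, with the same constants. All of the algebra comes from one formula for an orthogonal projection in $\cH\oplus\R^t$. Cauchy--Schwarz turns this formula into a confidence interval for every regularisation parameter. Gram--Schmidt reduces the tail bound to the convolution of two Gaussians on the real line, and also gives the determinant identity behind the regret bound. The proof needs no covariance operator, multivariate Gaussian integral or convex duality. The only concentration result it quotes is Ville's inequality.
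\end{abstract}

\section{INTRODUCTION}

A confidence sequence assigns to each time $t$ a set $\cF_t$ of candidates for an unknown function $f^\star$, in such a way that $f^\star$ is unlikely ever to be excluded. The range of $f(x)$ over $f\in\cF_t$ is then a confidence interval for $f^\star(x)$. Bandit algorithms explore by means of such intervals, and their regret is controlled by the widths.

The main result of \citet{FR} is a family of confidence bounds for kernel regression with three properties. The bounds are valid at all times (their Lemma 4.2 and Cor.~4.6). They are tighter than the two standard bounds (their Thm.~6.1). They also give a regret guarantee for KernelUCB (their Thm.~6.2). Most of the work lies in validity. Its proof combines a general theorem on adaptive martingale mixtures, a $t$-dimensional Gaussian integral, several identities for the empirical covariance operator, and Lagrangian duality.

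In this work, we prove all three properties (Thms.~\ref{thm:valid}, \ref{thm:tight} and \ref{thm:regret}) without these tools. We add one coordinate per observation to the kernel Hilbert space. In the larger space, every candidate function, together with its residuals, fits the data exactly. The ridge estimate, the predictive variance, the radius and the determinant can then all be read off from one projection formula. What is left of the probability is a one-dimensional calculation.

The complete proof is App.~\ref{app:lemma}--\ref{app:regret}. Two further appendices, on which it does not depend, use the same projection to recover the dual formula and the explicit regret rates of \citet{FR}.

\section{PROBLEM STATEMENT}
\label{sec:problem}

Let $k$ be a measurable positive semi-definite kernel on a measurable space $\cX$, and let $\cH$ be its reproducing kernel Hilbert space. We observe
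\[
y_t=f^\star(x_t)+\epsilon_t,\qquad t=1,2,\dots,
\]
where $f^\star\in\cH$ and $\|f^\star\|_\cH\le B$ for a known $B>0$. There is a filtration $(\cD_t)_{t\ge0}$ for which $x_t$ is $\cD_{t-1}$-measurable and $y_t$ is $\cD_t$-measurable. For a known $\sigma>0$, the noise satisfies
\begin{equation}\label{eq:subg}
\E[\exp(\theta\epsilon_t)\mid\cD_{t-1}]\le\exp(\theta^2\sigma^2/2)
\end{equation}
for all real $\theta$, and hence for all $\cD_{t-1}$-measurable $\theta$. Given $\delta\in(0,1]$, we want intervals that, with probability at least $1-\delta$, contain $f^\star(x)$ for all $x$ and $t$ at once. For $\cF\subseteq\cH$, we write $\UCB_\cF(x):=\sup_{f\in\cF}f(x)$.

\paragraph{Notation.}
Let $\bs K_t:=(k(x_i,x_j))_{i,j\le t}$. The column vectors $\bs k_t(x)$, $\bs y_t$ and $\bs f_t$ have entries $k(x,x_s)$, $y_s$ and $f(x_s)$, for $s\le t$. For $\alpha>0$, set
\begin{align*}
\mu_{\alpha,t}(x)&:=\bs k_t(x)^\top(\bs K_t+\alpha\bs I)^{-1}\bs y_t,\\
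\rho^2_{\alpha,t}(x)&:=k(x,x)-\bs k_t(x)^\top(\bs K_t+\alpha\bs I)^{-1}\bs k_t(x),\\
Q_{\alpha,t}&:=\bs y_t^\top(\bs K_t+\alpha\bs I)^{-1}\bs y_t.
\end{align*}
The first two are the ridge estimate and the predictive variance. At $t=0$, empty quadratic forms are $0$ and empty determinants are $1$.

\section{RELATED WORK}

The standard bounds for this problem are due to \citet{AY} and \citet{CG}. They rest on self-normalised inequalities proved by the method of mixtures \citep{PKL,APS}. The sharper radius was obtained for linear models by \citet{FRKP} and for kernels by \citet{FR}.

Likelihood ratios give another route \citep{NR,EMK,CFKN,KKMM}, and our supermartingale is a sequential likelihood ratio of this kind. In particular, \citet{KKMM} derive the sharper ellipsoid quickly from the ratio of a Gaussian prior density to the posterior density. That calculation is for a finite-dimensional model and one regularisation parameter. They treat sub-Gaussian noise separately and indicate the kernel case in a remark.

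The deterministic facts that we use have been proved before, by different methods. Lemma~\ref{lem:proj}(a) is the hypercircle inequality of \citet{GW}, applied in a larger space. Treating noise as an extra kernel is a familiar device \citep{KHSS}. For distinct inputs, \citet{LKSZ} prove the resulting bound with the representer theorem and two changes of coordinates, and show that optimising over $\alpha$ makes it exact. The identities in Lemma~\ref{lem:proj}(b) appear in \citet{ZK}, who trace the linear case to \citet{AW}. Reading prediction errors as Gram--Schmidt coefficients is the innovations method \citep{Kai}.

The closest probabilistic argument is Lemma C.2 of \citet{MS}. They compute the increments of the self-normalised noise process by rank-one updates of an inverse and a determinant, and write each increment as a scalar Gaussian mixture. We use the same mixture step. Their supermartingale is the case $f^\star=0$ of ours, and it gives the inequality behind the radius of \citet{AY}. Our contribution is to derive the increments, the sharper radius and the pointwise bounds for all $\alpha$ from a single formula. App.~\ref{app:why} compares the proofs step by step.

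\section{CONFIDENCE BOUNDS FOR KERNEL REGRESSION}

In this section, we state the bounds of \citet{FR} and outline the new proof.

\subsection{Confidence Sequences and Explicit Bounds}

Fix a covariance scale $c>0$ and put $\lambda:=\sigma^2/c$. Define
\begin{gather}
\Lambda_t:=\ln\det(\bs I+\bs K_t/\lambda)+2\ln(1/\delta),\qquad
R_t^2:=\lambda Q_{\lambda,t}+\sigma^2\Lambda_t,\label{eq:R}\\
\cF_t:=\{f\in\cH:\ \|\bs f_t-\bs y_t\|_2\le R_t,\ \|f\|_\cH\le B\}.\nonumber
\end{gather}
For every $\alpha>0$, define also
\begin{equation}\label{eq:beta}
\beta^2_{\alpha,t}:=B^2+R_t^2/\alpha-Q_{\alpha,t},\qquad
U_{\alpha,t}(x):=\mu_{\alpha,t}(x)+\beta_{\alpha,t}\,\rho_{\alpha,t}(x).
\end{equation}
In the notation of \citet{FR}, $\beta_{\alpha,t}=\widetilde R_{\alpha,t}/\sqrt\alpha$.\footnote{With $\Phi_tf:=\bs f_t$, they define $\widetilde R^2_{\alpha,t}=R_t^2+\alpha B^2-\bs y_t^\top\bs y_t+\bs y_t^\top\Phi_t(\Phi_t^\top\Phi_t+\alpha I)^{-1}\Phi_t^\top\bs y_t$. The last two terms sum to $-\alpha Q_{\alpha,t}$, because $(\Phi_t^\top\Phi_t+\alpha I)\Phi_t^\top=\Phi_t^\top(\bs K_t+\alpha\bs I)$. This is needed only to match the notation.}

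\begin{theorem}[Validity]\label{thm:valid}
\textup{(a)} With probability at least $1-\delta$, $f^\star\in\cF_t$ for all $t\ge0$.

\textup{(b)} If $f\in\cF_t$, then for all $\alpha>0$ and $x\in\cX$ we have $\beta^2_{\alpha,t}\ge0$ and
\[
|f(x)-\mu_{\alpha,t}(x)|\le\beta_{\alpha,t}\,\rho_{\alpha,t}(x).
\]
Part \textup{(b)} is deterministic, and it holds with any non-negative number in place of $R_t$.
\end{theorem}

The proof (App.~\ref{app:lemma} and \ref{app:valid}) represents $f$ by the vector $(f,(\bs y_t-\bs f_t)/\sqrt\alpha)$. The data determine the component of this vector in a $t$-dimensional subspace. The remaining component has length at most $\beta_{\alpha,t}$, so Cauchy--Schwarz gives (b). Orthogonalising the subspace in time order splits $R_t^2$ into one term per observation, which reduces (a) to a single scalar step.

\subsection{Implicit Confidence Bounds}

The same representation gives the dual function (Thm.~4.5 of \citealp{FR}) and shows that the explicit bounds lose nothing once $\alpha$ is optimised. We prove this in App.~\ref{app:dual}.

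\begin{proposition}\label{pro:dual}
\textup{(a)} For $\eta_1,\eta_2>0$ and $\alpha=\eta_2/\eta_1$,\footnote{The statement in \citet{FR} has a minus sign before the middle term on the right. The derivation in their appendix has the plus sign, as here.}
\[
\max_{f\in\cH}\Big\{f(x)+\eta_1(R_t^2-\|\bs f_t-\bs y_t\|_2^2)+\eta_2(B^2-\|f\|_\cH^2)\Big\}
=\mu_{\alpha,t}(x)+\frac{\rho^2_{\alpha,t}(x)}{4\eta_2}+\eta_2\beta^2_{\alpha,t}.
\]
\textup{(b)} If $\cF_t\ne\emptyset$, then $\UCB_{\cF_t}(x)=\inf_{\alpha>0}U_{\alpha,t}(x)$. The supremum defining $\UCB_{\cF_t}(x)$ is attained in the span of $k(x_1,\cdot),\dots,k(x_t,\cdot),k(x,\cdot)$.
\end{proposition}

\section{KERNEL BANDITS}

In round $t$, KernelUCB is given an action set $\cX_t\subseteq\cX$ and plays a maximiser $x_t\in\cX_t$ of an upper confidence bound $u_{t-1}$. Its regret is $r_t:=\sup_{x\in\cX_t}f^\star(x)-f^\star(x_t)$, and $r_{1:T}:=\sum_{t\le T}r_t$. We call the algorithm \emph{$\alpha$-admissible} if
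\[
\UCB_{\cF_t}\le u_t\le U_{\alpha,t}\qquad\text{whenever }\cF_t\ne\emptyset.
\]
\citet{FR} study three choices of $u_t$. Kernel CMM-UCB uses $\UCB_{\cF_t}$, Kernel AMM-UCB uses $U_{\alpha,t}$, and Kernel DMM-UCB uses $\min_{\alpha'\in A}U_{\alpha',t}$ for a grid $A$ containing $\alpha$. By Thm.~\ref{thm:valid}(b), all three are $\alpha$-admissible.

\section{THEORETICAL ANALYSIS}

In this section, we state the comparison with earlier bounds and the regret guarantees.

\subsection{Tighter Confidence Bounds}

The upper confidence bounds of \citet[Thm.~3.11]{AY} and \citet[Thm.~2]{CG}, in the form used by \citet{FR}, are
\begin{align*}
U_t^{\mathrm{AY}}(x)&:=\mu_{\lambda,t}(x)+\big(B+\sigma\sqrt{\Lambda_t/\lambda}\big)\rho_{\lambda,t}(x)&&(\lambda>0),\\
U_t^{\mathrm{IGP}}(x)&:=\mu_{\lambda,t}(x)+\big(B+\sigma\sqrt{\Lambda_t+t\eta}\big)\rho_{\lambda,t}(x)&&(\lambda=1+\eta,\ \eta>0).
\end{align*}

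\begin{theorem}[Tightness]\label{thm:tight}
Let $t\ge1$ and $k(x,x)>0$. For every $\lambda>0$, we have $U_{\lambda,t}(x)<U_t^{\mathrm{AY}}(x)$ provided $\Lambda_t>0$. For every $\eta>0$ and $\lambda=1+\eta$, we have $U_{\lambda,t}(x)<U_t^{\mathrm{IGP}}(x)$.
\end{theorem}

The proof is in App.~\ref{app:tight}. The two positivity conditions are implicit in the original statement and cannot be dropped. If $k(x,x)=0$, all three bounds vanish. If $\Lambda_t=0$, which requires $\delta=1$ and $\bs K_t=0$, then $U_{\lambda,t}=U_t^{\mathrm{AY}}$.

\subsection{Cumulative Regret Bounds}

Assume that $\sup_x|f^\star(x)|\le C$. The maximum information gain and the elliptical potential count are
\[
\gamma_T(\alpha):=\sup_{x_1,\dots,x_T}\tfrac12\ln\det(\bs I+\bs K_T/\alpha),\qquad
\tau_T(\alpha):=|\{t\le T:\rho^2_{\alpha,t-1}(x_t)\ge\alpha\}|.
\]
In the \emph{noiseless setting}, $\epsilon_t\equiv0$ and $R_t$ is replaced by $0$ in both $\cF_t$ and \eqref{eq:beta}.

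\begin{theorem}[Regret]\label{thm:regret}
With probability at least $1-\delta$, a $\lambda$-admissible algorithm satisfies, for all $T\ge1$,
\[
r_{1:T}\le2C\tau_T(\lambda)+\sigma\sqrt{24T\gamma_T(\lambda)\big(\gamma_T(\lambda)+\tfrac{B^2}{2c}+\ln\tfrac1\delta\big)}.
\]
In the noiseless setting, an $\alpha$-admissible algorithm satisfies $r_{1:T}\le2C\tau_T(\alpha)+\sqrt{12\alpha B^2T\gamma_T(\alpha)}$.
\end{theorem}

The proof (App.~\ref{app:regret}) is the usual optimism argument, with the rounds split as in \citet{GSJ} and \citet{FR}. It reuses the determinant identity from the proof of validity.

\subsection{Explicit Rates}

As in \citet{VKP} and \citet{FR}, suppose that
\begin{equation}\label{eq:mercer}
k(x,x')=\sum_{m\ge1}\xi_m\phi_m(x)\phi_m(x'),\qquad \xi_m\ge0,\qquad\sup_{m,x}|\phi_m(x)|\le\psi.
\end{equation}

\begin{proposition}\label{pro:rates}
Assume \eqref{eq:mercer} and fix $\delta$. The bounds in Thm.~\ref{thm:regret} have the following orders as $T\to\infty$.

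\textup{(a)} Let $\xi_m\le C_0m^{-p}$ with $p>1$. The noisy bound is $\mathcal O(T^{\frac{p+3}{2p+2}})$ for $c\propto T^{-\frac1{p+1}}$. The noiseless bound is $\mathcal O(T^{\frac{p+1}{p^2+1}})$ for $\alpha\propto T^{\frac{1-p^2}{1+p^2}}$.

\textup{(b)} Let $\xi_m\le C_0e^{-\kappa m^q}$ with $\kappa,q>0$. The noisy bound is $\mathcal O(\sqrt T(\ln T)^{1+1/q})$ for $c\propto1$. The noiseless bound is $\mathcal O((\ln T)^{1+1/q})$ for $\alpha\propto1/T$.
\end{proposition}

These are the rates of \citet{FR}, without their logarithmic factors in case (a). The proof (App.~\ref{app:rates}) avoids their case analysis of $\tau_T$. We do not claim that these rates are the best available; see \citet{Iwa} for the noiseless setting and \citet{JAT} for recent bounds on $\gamma_T$.

\section{CONCLUSION}

We have proved the validity, tightness and regret theorems of \citet{FR} from one projection formula, one scalar Gaussian convolution and Ville's inequality. The argument does not use compactness of $\cX$, continuity of $k$ or separability of $\cH$. Repeated inputs and singular kernel matrices need no special treatment.

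We end with two limitations. The confidence bounds are unchanged, so they still require $k$, $B$ and $\sigma$ to be known. Also, Prop.~\ref{pro:rates} inherits the assumption of uniformly bounded eigenfunctions, which should not be taken for granted for the Mat\'ern and RBF kernels \citep{JAT}. The three theorems do not depend on that assumption.

\appendix

\section{Proofs of the Main Theorems}

In this section, we prove Thms.~\ref{thm:valid}, \ref{thm:tight} and \ref{thm:regret}. We quote Ville's inequality \citep{Ville}: a non-negative supermartingale with $M_0=1$ satisfies $\mathbb P[\exists t:M_t\ge1/\delta]\le\delta$.

\subsection{A Useful Lemma}\label{app:lemma}

\begin{lemma}\label{lem:proj}
Fix $\alpha>0$ and any data $x_1,y_1,\dots,x_t,y_t$.

\textup{(a)} For all $f\in\cH$ and $x\in\cX$, the quantity under the root below is non-negative, and
\[
|f(x)-\mu_{\alpha,t}(x)|\le\rho_{\alpha,t}(x)\sqrt{\|f\|_\cH^2+\|\bs y_t-\bs f_t\|_2^2/\alpha-Q_{\alpha,t}}.
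\]
\textup{(b)} With $m_s:=\mu_{\alpha,s-1}(x_s)$ and $w_s:=\rho^2_{\alpha,s-1}(x_s)/\alpha$,
\[
\alpha Q_{\alpha,t}=\sum_{s=1}^t\frac{(y_s-m_s)^2}{1+w_s},\qquad
\det(\bs I+\bs K_t/\alpha)=\prod_{s=1}^t(1+w_s).
\]
\end{lemma}

\begin{proof}
Let $\bs e_1,\dots,\bs e_t$ be the standard basis of $\R^t$. In $\cH\oplus\R^t$, put
\[
a_s:=\big(k(x_s,\cdot),\sqrt\alpha\,\bs e_s\big),\qquad
b_x:=\big(k(x,\cdot),\bs 0\big),\qquad
h_f:=\big(f,(\bs y_t-\bs f_t)/\sqrt\alpha\big).
\]
Then $\ip{b_x}{a_s}=k(x,x_s)$ and $\ip{h_f}{a_s}=y_s$, and $a_1,\dots,a_n$ have Gram matrix $\bs K_n+\alpha\bs I$. Let $P_n$ be the projection onto the orthogonal complement of $a_1,\dots,a_n$. The normal equations give
\begin{equation}\label{eq:proj}
\ip{P_nu}{P_nv}=\ip uv-\sum_{i,j\le n}\ip u{a_i}\,\big[(\bs K_n+\alpha\bs I)^{-1}\big]_{ij}\,\ip{a_j}v.
\end{equation}
Taking $n=t$ and $u,v\in\{b_x,h_f\}$, we read off
\begin{equation}\label{eq:three}
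\|P_tb_x\|^2=\rho^2_{\alpha,t}(x),\qquad
\ip{P_th_f}{P_tb_x}=f(x)-\mu_{\alpha,t}(x),\qquad
\|P_th_f\|^2=\|h_f\|^2-Q_{\alpha,t}.
\end{equation}
So (a) is the Cauchy--Schwarz inequality.

For the Gram--Schmidt vectors $\tilde a_s:=P_{s-1}a_s$, Eq.~\eqref{eq:proj} with $n=s-1$ gives
\[
\|\tilde a_s\|^2=\alpha(1+w_s),\qquad\ip{h_f}{\tilde a_s}=y_s-m_s.
\]
By Pythagoras, $Q_{\alpha,t}=\|h_f\|^2-\|P_th_f\|^2=\sum_s\ip{h_f}{\tilde a_s}^2/\|\tilde a_s\|^2$. Gram--Schmidt is a unit triangular change of basis, so $\det(\bs K_t+\alpha\bs I)=\prod_s\|\tilde a_s\|^2$. These are the two identities in (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

\begin{proof}
Part (b) follows by inserting the two constraints defining $\cF_t$ into Lemma~\ref{lem:proj}(a).

For (a), take $\alpha=\lambda$ in Lemma~\ref{lem:proj}(b), and note that $m_s$ and $w_s$ are $\cD_{s-1}$-measurable. Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and set
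\[
M_t:=\prod_{s=1}^t\frac{\varphi_{\sigma^2(1+w_s)}(y_s-m_s)}{\varphi_{\sigma^2}(\epsilon_s)}.
\]
Let $G_s:=m_s-f^\star(x_s)+\sigma\sqrt{w_s}\,Z$, where $Z$ is an independent standard normal variable. Gaussian variances add under convolution, so the $s$th factor of $M_t$ equals
\[
\frac{\E_Z[\varphi_{\sigma^2}(\epsilon_s-G_s)]}{\varphi_{\sigma^2}(\epsilon_s)}
=\E_Z\exp\Big(\frac{G_s\epsilon_s}{\sigma^2}-\frac{G_s^2}{2\sigma^2}\Big).
\]
By Tonelli's theorem and \eqref{eq:subg} with $\theta=G_s/\sigma^2$, its conditional expectation given $\cD_{s-1}$ is at most $1$. Thus $M_t$ is a non-negative supermartingale with $M_0=1$. By Lemma~\ref{lem:proj}(b) and \eqref{eq:R},
\[
2\sigma^2\ln(\delta M_t)
=\sum_{s=1}^t\Big(\epsilon_s^2-\frac{(y_s-m_s)^2}{1+w_s}-\sigma^2\ln(1+w_s)\Big)-2\sigma^2\ln\tfrac1\delta
=\|\bs f_t^\star-\bs y_t\|_2^2-R_t^2.
\]
By Ville's inequality, with probability at least $1-\delta$ the left side is never positive.
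\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\begin{proof}
At $\alpha=\lambda$, the two occurrences of $Q_{\lambda,t}$ in \eqref{eq:R} and \eqref{eq:beta} cancel, leaving
\begin{equation}\label{eq:cancel}
\beta_{\lambda,t}=\sqrt{B^2+\sigma^2\Lambda_t/\lambda}\le B+\sigma\sqrt{\Lambda_t/\lambda}.
\end{equation}
The inequality is strict if $\Lambda_t>0$. If $\lambda=1+\eta$, then also $\Lambda_t/\lambda<\Lambda_t+t\eta$. Finally, $\rho_{\lambda,t}(x)=\|P_tb_x\|>0$. Indeed, $b_x$ is non-zero and its second component vanishes, so it is not in the span of the $a_s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}\label{app:regret}

\begin{proof}
Consider an $\alpha$-admissible algorithm, and suppose that $f^\star\in\cF_t$ for all $t$. Let $\bar\beta:=\max_{t<T}\beta_{\alpha,t}$. By the choice of $x_t$ and Thm.~\ref{thm:valid}(b),
\[
r_t\le u_{t-1}(x_t)-f^\star(x_t)\le U_{\alpha,t-1}(x_t)-f^\star(x_t)\le2\bar\beta\sqrt{\alpha w_t}.
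\]
The $\tau_T(\alpha)$ rounds with $w_t\ge1$ each cost at most $2C$. In the other rounds $w_t\le\frac32\ln(1+w_t)$, so by Lemma~\ref{lem:proj}(b) these $w_t$ sum to at most $3\gamma_T(\alpha)$. Cauchy--Schwarz gives
\[
r_{1:T}\le2C\tau_T(\alpha)+\sqrt{12\alpha\bar\beta^2T\gamma_T(\alpha)}.
\]
In the noisy setting, the supposition holds with probability at least $1-\delta$ by Thm.~\ref{thm:valid}(a). Take $\alpha=\lambda$. Since $\Lambda_t$ is non-decreasing by Lemma~\ref{lem:proj}(b), Eq.~\eqref{eq:cancel} gives $\lambda\bar\beta^2\le2\sigma^2(\gamma_T(\lambda)+\frac{B^2}{2c}+\ln\frac1\delta)$. In the noiseless setting, the supposition always holds, and $\bar\beta\le B$ by \eqref{eq:beta}.
\end{proof}

\subsection{Why Is This Proof Simpler?}\label{app:why}

The table lists what each step requires in the original proof, in the shortest later treatment of that step known to us, and here.

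\begin{center}\small
\begin{tabular}{p{0.15\textwidth}p{0.24\textwidth}p{0.30\textwidth}p{0.18\textwidth}}
\toprule
Step & \citet{FR} & Later work & Here\\
\midrule
Supermartingale & General theorem on adaptive mixtures, quoted & Scalar Gaussian mixture, for the noise process \citep{MS} & Scalar Gaussian convolution\\
\addlinespace
Closed form of the radius & Gaussian integral in $t$ dimensions, quoted & Rank-one inverse and determinant updates \citep{MS}, or multivariate densities \citep{KKMM} & Eq.~\eqref{eq:proj} and Gram--Schmidt\\
\addlinespace
Interval for every $\alpha$ & Four operator lemmas and Lagrangian duality & Representer theorem and two changes of coordinates \citep{LKSZ} & Eq.~\eqref{eq:proj} and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{center}

The saving over later work is in the last two rows, which become one calculation. A proof carried out in $\cH$ passes through the inverse of the regularised covariance operator. It must update that inverse, complete a square to move from $\lambda$ to other values of $\alpha$, and convert the outcome back to kernel matrices. In $\cH\oplus\R^t$, the matrix $\bs K_t+\alpha\bs I$ is itself a Gram matrix. The definitions of $\mu_{\alpha,t}$, $\rho_{\alpha,t}$ and $Q_{\alpha,t}$ are therefore already instances of \eqref{eq:proj}, and nothing has to be converted.

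\section{Dual and Ellipsoidal Forms}\label{app:dual}

In this section, we prove Prop.~\ref{pro:dual}. Write $z_f:=P_th_f$. The map $f\mapsto h_f$ is a bijection from $\cH$ onto $\{h:\ip h{a_s}=y_s\text{ for all }s\le t\}$, which is a translate of the range of $P_t$. Hence $f\mapsto z_f$ is a bijection from $\cH$ onto that range. By \eqref{eq:three},
\begin{gather}
f(x)=\mu_{\alpha,t}(x)+\ip{z_f}{P_tb_x},\label{eq:value}\\
(R_t^2-\|\bs f_t-\bs y_t\|_2^2)/\alpha+(B^2-\|f\|_\cH^2)=\beta^2_{\alpha,t}-\|z_f\|^2.\label{eq:slack}
\end{gather}
By \eqref{eq:value}, the function with $z_f=0$ is $\mu_{\alpha,t}$, so $z_f=h_f-h_{\mu_{\alpha,t}}$. For $f\in\cF_t$, Eq.~\eqref{eq:slack} therefore gives
\[
\alpha\|f-\mu_{\alpha,t}\|_\cH^2+\sum_{s\le t}\big(f(x_s)-\mu_{\alpha,t}(x_s)\big)^2=\alpha\|z_f\|^2\le\alpha\beta_{\alpha,t}^2.
\]
This is the ellipsoid in Cor.~4.3 of \citet{FR}. By \eqref{eq:value}, $f(x)\le U_{\alpha,t}(x)$ on the whole ellipsoid.

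\begin{proof}[Proof of Proposition \ref{pro:dual}]
(a) The expression in braces equals $\mu_{\alpha,t}(x)+\ip{z_f}{P_tb_x}+\eta_2(\beta^2_{\alpha,t}-\|z_f\|^2)$. It is largest at $z_f=P_tb_x/(2\eta_2)$, where it takes the stated value.

(b) Let $S$ be the span in the statement. Projecting $f$ onto $S$ preserves $\bs f_t$ and $f(x)$ and does not increase $\|f\|_\cH$. So the supremum is attained on the compact set $\cF_t\cap S$. By Thm.~\ref{thm:valid}(b), it is at most $\inf_\alpha U_{\alpha,t}(x)$. If $k(x,x)=0$, both sides vanish.

Otherwise, fix $\ell>\UCB_{\cF_t}(x)$. Let $W$ be the set of $(v_1,v_2)\in\R^2$ for which some $f\in\cH$ satisfies
\[
f(x)\ge\ell,\qquad\|\bs f_t-\bs y_t\|_2^2-R_t^2\le v_1,\qquad\|f\|_\cH^2-B^2\le v_2.
\]
This set is non-empty and convex, and it omits the origin. It is closed, because $f$ can be taken in the finite-dimensional space $S$. Hence some $\eta_1,\eta_2$ satisfy $\eta_1v_1+\eta_2v_2\ge1$ on $W$. Since $W$ is closed under increasing either coordinate, $\eta_1,\eta_2\ge0$. Since both coordinates are bounded below on $W$, we can increase $\eta_1,\eta_2$ slightly, making them positive, and keep $\eta_1v_1+\eta_2v_2>0$ on $W$.

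Take $\alpha=\eta_2/\eta_1$. By \eqref{eq:slack}, $f(x)\ge\ell$ now implies $\|z_f\|>\beta_{\alpha,t}$. The function with $z_f=\beta_{\alpha,t}P_tb_x/\|P_tb_x\|$ has $\|z_f\|=\beta_{\alpha,t}$ and $f(x)=U_{\alpha,t}(x)$. Therefore $U_{\alpha,t}(x)<\ell$.
\end{proof}

\section{Regret Bounds by Eigendecay Rate}\label{app:rates}

In this section, we prove Prop.~\ref{pro:rates}. The first inequality below is a worst-case form of a bound of \citet{SKF}. The second uses the subsequence argument of \citet{GSJ} and \citet{FR}.

\begin{lemma}\label{lem:gain}
Under \eqref{eq:mercer}, $2\gamma_n(\alpha)\le\sum_m\ln(1+n\psi^2\xi_m/\alpha)$. For any kernel, $\tau:=\tau_T(\alpha)$ satisfies $\tau\ln2\le2\gamma_\tau(\alpha)\le2\gamma_T(\alpha)$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the $n\times D$ matrix with entries $\sqrt{\xi_m}\phi_m(x_s)$. The determinant of a positive definite matrix is at most the product of its diagonal entries, so
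\[
\det(\bs I+\Psi\Psi^\top/\alpha)=\det(\bs I+\Psi^\top\Psi/\alpha)\le\prod_{m\le D}(1+n\psi^2\xi_m/\alpha).
\]
As $D\to\infty$, $\Psi\Psi^\top\to\bs K_n$, which proves the first claim.

For the second, apply Gram--Schmidt only to the $\tau$ vectors $a_s$ with $w_s\ge1$. Fewer directions are projected out, so each resulting vector has squared length at least $\alpha(1+w_s)\ge2\alpha$. Their Gram determinant thus gives $2^\tau\le\exp(2\gamma_\tau(\alpha))$. Finally, $\gamma_n(\alpha)$ is non-decreasing in $n$ by Lemma~\ref{lem:proj}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:rates}]
Put $N:=n\psi^2C_0/\alpha$.

(a) Comparing the sum in Lemma~\ref{lem:gain} with an integral,
\[
2\gamma_n(\alpha)\le\int_0^\infty\ln(1+Ns^{-p})\,ds=N^{1/p}\int_0^\infty\ln(1+s^{-p})\,ds=\mathcal O\big((n/\alpha)^{1/p}\big).
\]
Hence $\tau=\mathcal O((\tau/\alpha)^{1/p})$, that is, $\tau_T(\alpha)=\mathcal O(\alpha^{-1/(p-1)})$. In the noisy setting, $\lambda\propto T^{1/(p+1)}$. Then $\tau_T(\lambda)=\mathcal O(1)$, while $\gamma_T(\lambda)$ and $1/c$ are both $\mathcal O(T^{1/(p+1)})$. The bound is therefore $\mathcal O(T^{1/2+1/(p+1)})$, as claimed. In the noiseless setting, the bound is
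\[
\mathcal O\Big(\alpha^{-\frac1{p-1}}+\alpha^{\frac{p-1}{2p}}T^{\frac{p+1}{2p}}\Big),
\]
and for the stated $\alpha$ both terms have order $T^{(p+1)/(p^2+1)}$.

(b) Split the sum in Lemma~\ref{lem:gain} at $D:=(\frac2\kappa\ln(e+N))^{1/q}$. Each term with $m\le D$ is at most $\ln(1+N)$. Each later term is at most $Ne^{-\kappa m^q}\le e^{-\kappa m^q/2}$, which is summable. So $\gamma_T(\alpha)$ and $\tau_T(\alpha)$ are both $\mathcal O\big((\ln(e+T/\alpha))^{1+1/q}\big)$. Substituting $\lambda\propto1$ or $\alpha\propto1/T$ into Thm.~\ref{thm:regret} gives the two rates.
\end{proof}

\end{document}
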